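# SHARP ORDERS OF CONDITIONING FOR PAIGE'S FORMULATION OF GENERALISED SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osborne and Prvan estimated the sensitivity of Paige's least-squares formulation of a generalised smoothing spline as $O(\lambda^{1/2}\delta^{-5/2})$, where $\delta$ is the mesh spacing and $\lambda$ the noise ratio. We bound the normwise condition number in probability, for equispaced data generated by the underlying stochastic model with an initial covariance of order $1+\lambda$. It is $O(\delta^{-1}+\lambda^{1/2}\delta^{-3/2})$ for every observable model, and the condition number of the fitted signal is $O(\delta^{-1})$ even without observability. We find the exact orders of both, uniformly in $\lambda>0$, for all constant-coefficient models in which the process noise reaches the signal, and for variable coefficients under nondegeneracy conditions. These orders depend on the smoothness of the spline.

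## 1. Introduction

Suppose that observations

$$y_i=h^Tx(t_i)+\varepsilon_i,\qquad t_i=(i-1)\delta,\quad \delta=1/(n-1),\quad i=1,\dots,n, \tag{1.1}$$

are made on the solution $x(t)\in R^p$ of

$$dx=M(t)x\,dt+\sigma\sqrt\lambda\,B\,d\mathbf w,\qquad x(0)\sim N(x_0,\sigma^2\Gamma). \tag{1.2}$$

Here $h\ne0$ and $M$ is infinitely differentiable on $[0,1]$. The constant matrix $B$ has full column rank, so $V=BB^T$ can be any nonzero positive semi-definite matrix. The standard Wiener process $\mathbf w$, the initial state and the errors $\varepsilon_i\sim N(0,\sigma^2)$ are independent. We assume throughout that, for a fixed $c>0$,

$$c(1+\lambda)I\le\Gamma\le c^{-1}(1+\lambda)I. \tag{1.3}$$

For bounded $\lambda$ this admits any fixed positive definite $\Gamma$. Dividing $x$ and $y$ by $\sigma$ does not affect relative condition numbers, so we take $\sigma=1$.

The generalised smoothing spline is the conditional expectation $x(t\,|\,n)$ of $x(t)$ given the data. Following Paige [13], Osborne and Prvan [10] obtain the vector $\hat x$ of its values at the data points by solving

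$$\min_{x,s}s^Ts\quad\text{subject to}\quad Ss=Cx-f. \tag{1.4}$$

The matrix $C$ contains the state and observation equations, $SS^T$ is the noise covariance, and $f$ contains the data. They are written out in Section 3. The main result of [10] is that, for $\lambda$ of order $\delta^\phi$ with $0<\phi<1$, perturbations of (1.4) are magnified in $\hat x$ by a factor

$$O(\lambda^{1/2}\delta^{-5/2}). \tag{1.5}$$

This compares with $O(\delta^{1-2p}/\lambda)$ for the formulations studied in [9]. The estimate (1.5) comes from inserting Rayleigh quotients into Paige's general perturbation bound. It therefore measures that bound, and leaves the true sensitivity undetermined.

We study the sensitivity itself. For a matrix $Y$ put

$$\kappa(Y)=\lim_{\epsilon\to0}\ \sup\frac{\|Y\Delta\hat x\|}{\epsilon\|Y\hat x\|}, \tag{1.6}$$

where the norms are Euclidean or spectral, and the supremum is over $\|\Delta C\|\le\epsilon\|C\|$, $\|\Delta S\|\le\epsilon\|S\|$, $\|\Delta f\|\le\epsilon\|f\|$. The condition number of the state is $\kappa=\kappa(I)$. That of the fitted signal is $\kappa_0=\kappa(H)$, where $(Hx)_i=h^Tx_i$. Our results hold in probability under (1.1)–(1.3), uniformly in $\lambda>0$.

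(i) For every model, $\kappa_0=O(\delta^{-1})$ and $\kappa=O((1+\lambda)^{1/2}\delta^{-3/2})$. For an observable model, $\kappa=O(\delta^{-1}+\lambda^{1/2}\delta^{-3/2})$, which gains a full power of $\delta$ on (1.5) (Theorem 4.1).

(ii) Suppose that the model has index $r$ in the sense of (2.6), which is the criterion of [10] for $x(t\,|\,n)$ to have just $r-1$ continuous derivatives. Put $b=\max\{\delta,(1+\lambda/\delta)^{-1/(2r)}\}$. Then $\kappa_0$ has exact order $b/\delta$. If $r=p$, then $\kappa$ has exact order $b^{2-p}/\delta$. We also find its exact order for $r<p$, subject in the observable case to a rank condition that is automatic for constant $M$ (Theorem 4.2).

(iii) When $\delta\le\lambda\to0$, the two orders just displayed are attained by perturbing only the transition matrices (Theorem 4.3).

The closest later work is of two kinds. General perturbation theory for (1.4) is developed in [3, 5]. Our starting formula (3.6) belongs to that theory, and our task is to evaluate its terms for splines. On the algorithmic side, [11, 12] give methods suited to ill-conditioned covariances, [2, 14] exploit rank structure, and [8] demonstrates the accuracy of Kalman filtering for difference penalties. Related matrix estimates appear in [4], for normal equations involving the inverse noise covariances, and in [16], for discretised optimal control. We know of no earlier improvement of (1.5), and of no matching bounds for (1.6).

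We write $a\lesssim a'$ if $a$ is at most a constant times $a'$ for all sufficiently small $\delta$, and $a\asymp a'$ if the reverse also holds. Constants may depend on $M,B,h,x_0$ and $c$, but never on $\delta$ or $\lambda$. The symbols $\lesssim_P$ and $\asymp_P$ mean that, for every $\epsilon>0$, the relation holds with probability at least $1-\epsilon$, with constants depending also on $\epsilon$.

## 2. Smoothness properties

This section bounds the spline and its derivatives in terms of the data. We use the variational description of conditional expectations [7] and the inversion of a system of given relative degree [6]. The comparison in Lemma 2.3 is of the kind used by Ragozin [15] for polynomial splines.

For a vector of grid values put $\|g\|_\delta=\delta^{1/2}\|g\|$. For a function, $\|g\|_\delta$ refers to its values at the $t_i$, and $\|g\|_j$ is its norm in the Sobolev space $\mathcal H^j(0,1)$. The Euclidean norm of a single state is written $|\cdot|$. Integration over each mesh interval gives

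$$\|g\|_\delta\lesssim\|g\|_0+\delta\|g'\|_0,\qquad \|g\|_0\lesssim\|g\|_\delta+\delta\|g'\|_0. \tag{2.1}$$

We also use the standard inequalities [1]

$$\|g\|_\infty^2\lesssim\|g\|_0\|g\|_1,\qquad \|g\|_j\lesssim\|g\|_0^{1-j/r}\|g\|_r^{j/r},\quad 0\le j\le r. \tag{2.2}$$

A *trajectory* is a solution of $\xi'=M\xi+Bu$ with control $u\in L^2$. Its *signal* is $z=h^T\xi$. Let $T(t,s)$ be the fundamental matrix of $M$ with $T(s,s)=I$, and put

$$\mathcal N=\{a: h^TT(t,0)a=0\text{ for all }t\}.$$

The model is *observable* if $\mathcal N=\{0\}$. Every trajectory satisfies

$$\|\xi\|_1\lesssim|\xi(0)|+\|u\|_0,\qquad \operatorname{dist}(\xi(0),\mathcal N)\lesssim\|z\|_\delta+\|u\|_0. \tag{2.3}$$

For the second inequality, note that $z-h^TT(\cdot,0)\xi(0)$ is uniformly $O(\|u\|_0)$. Also, the quadratic form $\|h^TT(\cdot,0)a\|_\delta^2$ converges to one that is positive definite on $\mathcal N^\perp$.

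For $w\in R^n$ define

$$E(\xi)=\delta\,\xi(0)^T\Gamma^{-1}\xi(0)+\frac\delta\lambda\|u\|_0^2,\qquad \Phi(\xi,w)=E(\xi)+\|z-w\|_\delta^2. \tag{2.4}$$

The minimiser of $\Phi(\cdot,w)$ is called the *spline for $w$*, and $\Phi(w)$ is the minimum value. Write $E(\xi,\eta)$ for the bilinear form of $E$. A spline $\xi$ satisfies $E(\xi,\eta)=0$ for every trajectory $\eta$ with zero signal. With $\Lambda=1+\lambda/\delta$, we have

$$\|u\|_0^2\le\Lambda E(\xi)\ \text{ always},\qquad \Lambda E(\xi)\lesssim|\xi(0)|^2+\|u\|_0^2\ \text{ if }\lambda\ge\delta. \tag{2.5}$$

As in [10], let $P_0=I$ and $P_{j+1}=P_j'-MP_j$. The model has *index* $r$ if

$$VP_j^Th\equiv0\quad(0\le j\le r-2),\qquad VP_{r-1}^Th\ne0\ \text{ everywhere on }[0,1]. \tag{2.6}$$

For constant $M$ an index exists unless $h^Te^{tM}B\equiv0$. We assume (2.6) for the rest of this section, and put $h_0=h$, $h_{j+1}=h_j'+M^Th_j$ and $\beta=B^Th_{r-1}$.

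**LEMMA 2.1.** *At every $t$, $\beta\ne0$ and $h_0,\dots,h_{r-1}$ are linearly independent. Every trajectory satisfies*

$$z^{(j)}=h_j^T\xi\quad(j<r),\qquad z^{(r)}=h_r^T\xi+\beta^Tu, \tag{2.7}$$

$$\|z\|_r\lesssim\|z\|_\delta+\|u\|_0. \tag{2.8}$$

*Every $g\in\mathcal H^r$ is the signal of a trajectory $\gamma$ with $|\gamma(0)|+\|u_\gamma\|_0\lesssim\|g\|_r$.*

PROOF. The rows $c_{ij}=h_i^TP_jB$ satisfy $c_{ij}'=c_{i+1,j}+c_{i,j+1}$. By (2.6) and induction on $i+j$, they vanish for $i+j<r-1$, and equal $(-1)^ic_{0,r-1}\ne0$ for $i+j=r-1$. Taking $j=0$ gives $\beta\ne0$ and (2.7). Multiplication by $P_{r-1-i}B$ shows that $h_i^T$ is not a combination of its predecessors when $i<r$.

Subtracting $T(\cdot,0)a$ with $a\in\mathcal N$ from $\xi$ changes neither $z$ nor $u$. Thus (2.8) follows from (2.7) and (2.3).

Finally, put $v=\beta/|\beta|^2$. Let $\gamma(0)$ be the least-norm solution of $h_j(0)^T\gamma(0)=g^{(j)}(0)$, $j<r$, and use the control

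$$u_\gamma=v\,(g^{(r)}-h_r^T\gamma). \tag{2.9}$$

The signal is $g$ by (2.7), and Gronwall's inequality gives the bound. ∎

In particular $r\le p$, and a model with $r=p$ is observable. If $r<p$, many trajectories share a signal. The next lemma shows that the one chosen by the spline is controlled by only $r-1$ derivatives of that signal.

**LEMMA 2.2.** *If $\lambda\ge\delta$, every spline has the form*

$$\xi=Bv\,z^{(r-1)}+\zeta,\qquad \|\zeta\|_1\lesssim\|z\|_{C^{r-1}}.$$

PROOF. Put $D=\|z\|_{C^{r-1}}$, and construct $\gamma$ by (2.9) with $g=z$. The function $\zeta_0=\gamma-Bvz^{(r-1)}$ satisfies $|\zeta_0(0)|\lesssim D$ and

$$\zeta_0'=(M-Bvh_r^T)(\zeta_0+Bvz^{(r-1)})-Bv'z^{(r-1)}.$$

Hence $\|\zeta_0\|_1+\|\gamma\|_\infty\lesssim D$.

The trajectory $\eta=\xi-\gamma$ has zero signal. By (2.7),

$$\rho:=-v^Tu_\eta=h_r^T\eta/|\beta|^2.$$

This function is unchanged when $T(\cdot,0)a$, $a\in\mathcal N$, is subtracted from $\eta$. Therefore (2.3) gives

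$$\|\rho\|_1+\operatorname{dist}(\eta(0),\mathcal N)\lesssim\|u_\eta\|_0.$$

Since $\xi$ is a spline, $\xi(0)$ has least $\Gamma^{-1}$-norm in $\xi(0)+\mathcal N$. By (1.3), $|\xi(0)|\lesssim\operatorname{dist}(\xi(0),\mathcal N)$, and so $|\eta(0)|\lesssim D+\|u_\eta\|_0$. Finally $E(\eta)=-E(\gamma,\eta)$, whence

$$\|u_\eta\|_0^2\le-\lambda\gamma(0)^T\Gamma^{-1}\eta(0)+\int_0^1\rho\,(z^{(r)}-h_r^T\gamma)\,dt\lesssim D(D+\|u_\eta\|_0).$$

In the last step we integrated $\rho z^{(r)}$ by parts and used $\lambda\|\Gamma^{-1}\|\lesssim1$. Thus $\|u_\eta\|_0\lesssim D$ and $\|\eta\|_1\lesssim D$. Take $\zeta=\zeta_0+\eta$. ∎

Now put

$$b=\max\{\delta,\Lambda^{-1/(2r)}\},\qquad \tau=\Lambda b^{2r},\qquad N(g)=\|g\|_\delta+b^r\|g\|_r. \tag{2.10}$$

The length $b$ plays the part of the equivalent-kernel bandwidth [17]. We have $\tau\ge1$, with equality unless $b=\delta$. By (2.1), (2.2) and Young's inequality, $\|g\|_0\lesssim N(g)$. A second application of (2.1) and (2.2) gives

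$$\|g\|_j\lesssim b^{-j}N(g)\quad(j\le r),\qquad \|g^{(j)}\|_\delta+b^{1/2}\|g^{(j)}\|_\infty\lesssim b^{-j}N(g)\quad(j<r). \tag{2.11}$$

**LEMMA 2.3.** *Let $\lambda\ge\delta$, $w\in R^n$, $g\in\mathcal H^r$ and $R=\|w-g\|_\delta+b^r\|g\|_r$. If $z$ is the signal of the spline for $w$, then*

$$\Phi(w)\lesssim R^2/\tau,\qquad N(z-g)\lesssim R.$$

PROOF. Suppose first that $\tau>1$, so that $b=\delta$. Take a smooth $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$, and add to $g$ the function

$$\sum_i(w_i-g(t_i))\,\chi((t-t_i)/\delta).$$

Its $N$-norm is $O(\|w-g\|_\delta)$. We may therefore assume that $g$ interpolates $w$ whenever $\tau>1$.

In both cases, Lemma 2.1 and (2.5) now give

$$\Phi(w)\lesssim\Lambda^{-1}\|g\|_r^2+\|w-g\|_\delta^2\lesssim R^2/\tau.$$

Hence $\|z-g\|_\delta\lesssim R$ and $\|u\|_0^2\le\Lambda\Phi(w)\lesssim b^{-2r}R^2$. By (2.8), $\|z\|_r\lesssim b^{-r}R$. ∎

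**LEMMA 2.4.** *Let $m$ be a positive integer with $m\delta\le2b$. Put $(\nabla w)_i=w_i-w_{i-m}$, so that $\nabla^rw$ is defined for $i>rm$. For every $\lambda>0$,*

$$\|\nabla^rw\|_\delta\lesssim(\tau\Phi(w))^{1/2}+(m\delta)^r\|w\|_\delta.$$

PROOF. Let $z$ be the signal of the spline for $w$. Taylor's formula gives

$$|(\nabla^rz)_i|^2\lesssim(m\delta)^{2r-1}\int_{t_{i-rm}}^{t_i}|z^{(r)}|^2dt.$$

Each point lies in $O(m)$ of these intervals. By (2.8) and (2.5),

$$\|\nabla^rz\|_\delta\lesssim(m\delta)^r\|z\|_r\lesssim(m\delta)^r\{\|w\|_\delta+(\Lambda\Phi(w))^{1/2}\}.$$

Also $\|\nabla^r(w-z)\|_\delta\lesssim\Phi(w)^{1/2}$ and $(m\delta)^{2r}\Lambda\lesssim\tau$. ∎

## 3. The least-squares formulation

No index is assumed in this section. Put $T_i=T(t_i,t_{i-1})$, and define $L$ by $(Lx)_1=x_1$ and $(Lx)_i=x_i-T_ix_{i-1}$. After a permutation of rows, the data of (1.4) in [10] are

$$C=\begin{bmatrix}L\\H\end{bmatrix},\qquad f=(x_0,0,\dots,0;\,y),\qquad SS^T=J=\operatorname{diag}\{J_0,I\}. \tag{3.1}$$

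Here $J_0=\operatorname{diag}\{\Gamma,\Omega_2,\dots,\Omega_n\}$, with

$$\Omega_i=\lambda\int_{t_{i-1}}^{t_i}T(t_i,t)VT(t_i,t)^Tdt.$$

The $\Omega_i$ may be singular, and $S$ may be any square factor of $J$.

The covariance of the true state vector is $\Pi=L^{-1}J_0L^{-T}$. Define

$$K=H\Pi H^T,\quad X=\Pi H^T(I+K)^{-1},\quad A=HX,\quad \Sigma=\Pi-XH\Pi,\quad F=HL^{-1},$$

$$G=[\,L^{-1}-XF,\ X\,],\qquad W=[-F,\ I]^T(I-A)[-F,\ I]. \tag{3.2}$$

Then $I-A=(I+K)^{-1}$, and direct multiplication shows that

$$\begin{bmatrix}J&C\\C^T&0\end{bmatrix}^{-1}=\begin{bmatrix}W&G^T\\G&-\Sigma\end{bmatrix}. \tag{3.3}$$

The optimality conditions for (1.4) are $J\mu+Cx=f$, $C^T\mu=0$ and $s=-S^T\mu$. Hence $\hat x=Gf$ and $\mu=Wf$. We also have

$$GJG^T=\Sigma,\qquad WJW=W,\qquad H\Sigma=X^T,\qquad HG=[(I-A)F,\ A]. \tag{3.4}$$

In particular $\|X\|\le\|GS\|=\|\Sigma\|^{1/2}$ and $\|HGS\|^2=\|A\|\le1$.

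To connect these matrices with Section 2, give the trajectories the squared norm $E/\delta$, and let $U$ map a trajectory to its grid values. Variation of constants gives $UU^*=\Pi$. The spline for $w$ is therefore $U^*H^T(I+K)^{-1}w$, and its grid values are $Xw$. Moreover $\Sigma=U(I+U^*H^THU)^{-1}U^*$. It follows that

$$\Phi(w)=\delta\,w^T(I-A)w,\qquad \|\Sigma\|=\sup_{\xi\ne0}\frac{\|\xi\|_\delta^2}{\Phi(\xi,0)}. \tag{3.5}$$

Differentiating the optimality conditions and applying (3.3) gives, to first order,

$$\Delta\hat x=G(\Delta f-\Delta C\,\hat x+\Delta S\,s-S\,\Delta S^T\mu)+\Sigma\,\Delta C^T\mu. \tag{3.6}$$

Consequently

$$\begin{aligned}\kappa(Y)\|Y\hat x\|\le{}&\|YG\|(\|f\|+\|C\|\|\hat x\|+\|S\|\|s\|)\\&+(\|YGS\|\|S\|+\|Y\Sigma\|\|C\|)\|\mu\|.\end{aligned} \tag{3.7}$$

**LEMMA 3.1.** *Put $\nu=(1+\lambda)^{1/2}$ and $\omega=(n^{-1}\operatorname{tr}W)^{1/2}$. Under (1.1)–(1.3),*

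$$\|G\|+\|\Sigma\|\omega/\nu\ \lesssim_P\ \kappa\ \lesssim_P\ \|G\|+\|\Sigma\|\omega/\nu+\|\Sigma\|^{1/2}\omega, \tag{3.8}$$

$$\|HG\|\ \lesssim_P\ \kappa_0\ \lesssim_P\ \|HG\|+(1+\|X\|/\nu)\,\omega. \tag{3.9}$$

PROOF. We have $\|C\|\asymp1$ and $\|S\|\lesssim\nu$. We claim that

$$\|f\|\asymp_P\|\hat x\|\asymp_P\|H\hat x\|\asymp_P\nu\sqrt n,\qquad \|s\|\lesssim_P\sqrt n,\qquad \|\mu\|\asymp_P\omega\sqrt n. \tag{3.10}$$

The expected squares of $\|f\|$ and of the norm of the true state vector $x^*$ are $O(\nu^2n)$. Conditional expectation does not increase second moments. This gives the first three upper bounds.

For the lower bounds put $q_i=h^TT(t_i,0)h$. Then $\|q\|_\delta\asymp1$, and (1.3) shows that $K$ dominates a positive constant times $\nu^2qq^T$. Thus

$$\|K\|\gtrsim\nu^2n. \tag{3.11}$$

The covariances of $y$ and $H\hat x$ are $I+K$ and $K^2(I+K)^{-1}$, so each has an eigenvalue $\gtrsim\nu^2n$. A normal vector whose covariance has an eigenvalue $a^2$ has norm below $\epsilon a$ with probability at most $\epsilon$, whatever its mean. This proves the first three lower bounds.

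Since $f-Cx^*\sim N(0,J)$ and $WC=0$, we have $\mu\sim N(0,W)$. The expectation of $\|s\|^2$ is $\operatorname{tr}JW=\operatorname{tr}(I-CG)=n$. Markov's inequality gives the upper bounds for $s$ and $\mu$. For $a>0$,

$$\mathbb E\,e^{-a\|\mu\|^2}=\det(I+2aW)^{-1/2}\le(1+2a\operatorname{tr}W)^{-1/2}.$$

Taking $a=(2\epsilon\operatorname{tr}W)^{-1}$ shows that $\|\mu\|^2\le\epsilon\operatorname{tr}W$ has probability $O(\epsilon^{1/2})$. This completes (3.10).

The upper bounds of the lemma now follow from (3.7) and (3.4). Perturbing $f$ alone gives $\kappa(Y)\|Y\hat x\|\ge\|YG\|\|f\|$, so $\kappa\gtrsim_P\|G\|$ and $\kappa_0\gtrsim_P\|HG\|$. Finally, let $a$ be a leading unit eigenvector of $\Sigma$, and perturb $C$ in the direction $\|C\|\mu a^T/\|\mu\|$. By (3.6),

$$\kappa\ge\|C\|\,(\|\Sigma\|\|\mu\|/\|\hat x\|-\|G\|).$$

Hence $\|\Sigma\|\omega/\nu\lesssim_P\kappa+\|G\|\lesssim_P\kappa$. ∎

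## 4. Sensitivity analysis

We begin with bounds that need no index.

**THEOREM 4.1.** *Under (1.1)–(1.3), uniformly in $\lambda>0$,*

$$\kappa_0\lesssim_P\delta^{-1},\qquad \kappa\lesssim_P(1+\lambda)^{1/2}\delta^{-3/2}.$$

*If the model is observable, then*

$$\kappa\lesssim_P\delta^{-1}+\lambda^{1/2}\delta^{-3/2}.$$

PROOF. The nonzero blocks of $L^{-1}$ are the bounded matrices $T(t_i,t_j)$. So $L^{-1}$ and $F$ have Frobenius norm $O(n)$, and

$$\operatorname{tr}W\lesssim n^2,\qquad \omega\lesssim\sqrt n,\qquad \|HG\|\lesssim n,\qquad \|G\|\lesssim n(1+\|\Sigma\|^{1/2}). \tag{4.1}$$

Also

$$\|X\|^2\le\|\Sigma\|\le\operatorname{tr}\Pi\lesssim\nu^2n. \tag{4.2}$$

Lemma 3.1 gives $\kappa_0\lesssim_Pn$ and $\kappa\lesssim_Pn(1+\|\Sigma\|^{1/2})$. This proves the first two bounds. For an observable model, (2.3) and (2.5) give $\|\xi\|_\delta^2\lesssim\Lambda\Phi(\xi,0)$. By (3.5),

$$\|\Sigma\|\lesssim\Lambda, \tag{4.3}$$

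and the last bound follows. ∎

REMARK 4.1. There is also a gain without any probabilistic assumption. Let $\lambda\le1$, and suppose only that $\|s\|\lesssim\|C\hat x\|$, which is the property of the data used in [10, (4.2)]. Then $\|f\|\lesssim\|\hat x\|$ and

$$\|\mu\|^2\le\|W\|\,f^TWf=\|W\|\|s\|^2\lesssim n^2\|\hat x\|^2.$$

By (3.7) and (4.1), $\kappa\lesssim n(1+\|\Sigma\|)$. This is $O(\delta^{-2})$ for every model and $O(\delta^{-1}+\lambda\delta^{-2})$ for an observable one. Both are of smaller order than (1.5) when $\lambda=\delta^\phi$, $0<\phi<1$.

To obtain exact orders we estimate each quantity in Lemma 3.1. From now on the model has index $r$.

**LEMMA 4.1.** *For all $\lambda>0$, $\ \omega^2\asymp nb/\tau$ and $\|HG\|\asymp nb$.*

PROOF. By (3.2) and (3.5), $\omega^2\asymp\sum\Phi(w)$, where $w$ runs over the columns of $F$ and of the identity matrix of order $n$. A column of $F$ has the form

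$$w_i=0\quad(i<j),\qquad w_i=h^TT(t_i,t_j)a\quad(i\ge j), \tag{4.4}$$

with $a$ a coordinate vector.

*Upper bounds.* If $\lambda<\delta$, then $b\asymp1$ and $\tau=1$, so (4.1) suffices. Let $\lambda\ge\delta$. Apply Lemma 2.3 with $g=0$ to the columns of the identity. For (4.4) use

$$g(t)=\psi((t-t_j)/b)\,h^TT(t,t_j)a,$$

where $\psi$ is smooth, vanishes on $(-\infty,0]$ and equals 1 on $[1,\infty)$. In both cases $R^2\lesssim b$. Summing gives $\omega^2\lesssim nb/\tau$.

Next take $e\in R^{np}$ with $n\|e\|_\delta=1$, and put $d=L^{-1}e$ and $w=Hd=Fe$. Then $|d_i|\lesssim1$ and $d_i-d_{i-1}=e_i+O(\delta)$. The piecewise linear interpolant $\bar w$ of $w$ therefore has $\|\bar w\|_1\lesssim1$. Extend it to the line and mollify at scale $b$. The resulting function $g$ satisfies $\|g-\bar w\|_0\lesssim b$ and $\|g\|_j\lesssim b^{1-j}$ for $1\le j\le r$. By (2.1), $R\lesssim b$ in Lemma 2.3. That lemma and (2.11) show that the signal $z$ of the spline for $w$ satisfies

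$$\|w-z\|_\delta\lesssim b,\qquad \|z\|_j\lesssim b^{1-j}\quad(1\le j\le r). \tag{4.5}$$

The first inequality says that $\|(I-A)F\|\lesssim nb$. Since $\|A\|\le1\le nb$, we obtain $\|HG\|\lesssim nb$.

*Lower bounds.* Put $m=\lceil\theta b/\delta\rceil$, where $\theta<1$ is a small positive constant. In (4.4) choose $a$ with $h^Ta\ne0$ and take $t_j\in[\frac13,\frac23]$. For small $\theta$ and $\delta$,

$$|(\nabla^rw)_i|=|w_i|\ge\tfrac12|h^Ta|,\qquad j\le i<j+m.$$

Thus $\|\nabla^rw\|_\delta\gtrsim(m\delta)^{1/2}$. The last term in Lemma 2.4 is $O(m\delta)$ and can be absorbed, so $\tau\Phi(w)\gtrsim m\delta\ge\theta b$. Summing over $j$ gives $\omega^2\gtrsim nb/\tau$.

If $m=1$, then $nb\lesssim1$, while $\|HG\|\ge\|A\|\gtrsim1$ by (3.11). If $m\ge2$, then $\tau=1$. Take $w_i=\sin(\pi(i-1)/m)$, for which $\nabla w=2w$. For small $\theta$ and $\delta$, Lemma 2.4 gives $\Phi(w)\gtrsim1$, and (3.5) gives $\|(I-A)w\|_\delta\gtrsim1$. Now $w=Fe$, where $e=Ld$ and $d_i=w_ih/|h|^2$. Since $e_1=0$ and $|e_i|\lesssim\delta/b$, it follows that $\|HG\|\gtrsim nb$. ∎

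**LEMMA 4.2.** *Let $\lambda\ge\delta$. Then*

$$\|X\|\lesssim b^{1/2-r},\qquad \|G\|\lesssim n(1+b^{3/2-r}).$$

*The second bound is of exact order if $h_0(1),\dots,h_r(1)$ are linearly independent. If $r=p$, then $\|G\|\asymp nb^{2-p}$.*

PROOF. *Upper bounds.* Lemma 2.2 gives $\|\xi\|_\delta\lesssim\|z\|_{C^{r-1}}$ for every spline. Lemma 2.3 with $g=0$ gives $N(z)\lesssim\|w\|_\delta$. So (2.11) yields

$$\|X\|\lesssim b^{1/2-r}\le nb^{3/2-r}.$$

For the spline in (4.5), (2.2) gives $\|z\|_{C^{r-1}}\lesssim1+b^{3/2-r}$. Hence $\|XF\|\lesssim n(1+b^{3/2-r})$. Together with $\|L^{-1}\|\lesssim n$, this proves the bound on $G$.

If $r=p$, Lemma 2.1 gives the better estimate

$$\|\xi\|_\delta\lesssim\sum_{j<p}\|z^{(j)}\|_\delta \tag{4.6}$$

for every trajectory. For $p\ge2$, we then obtain $\|X\|\lesssim b^{1-p}$ from (2.11), and $\|XF\|\lesssim nb^{2-p}$ from (4.5) and (2.1). So $\|G\|\lesssim nb^{2-p}$. For $p=1$, both the upper and the lower bound are contained in Lemma 4.1.

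*Lower bounds.* Let $p\ge2$. For $e=Ld$ we have

$$G(e;0)=d-XHd. \tag{4.7}$$

Taking $d_i=t_ia$, with $a$ a unit vector orthogonal to $h$, gives $|e_i|\lesssim\delta$ and $G(e;0)=d$. Thus $\|G\|\gtrsim n$. This settles the case $r=1$, and also the case in which $b$ is bounded below.

We may therefore assume that $r\ge2$ and $b\le\theta^2$, where $\theta$ is a small constant to be chosen. Until it is fixed, implied constants do not depend on it. Put $\ell=b/\theta$ and $D=\ell^{1-r}$, so that

$$\delta/\ell\le\theta,\qquad \ell\le\theta,\qquad 1\le\theta D.$$

For each of the two functions $g$ below, take $d_i=g(t_i)h/|h|^2$, and let $\xi$ be the spline for the grid values of $g$. Then (4.7) equals $d-\xi$ on the grid, and $\|d\|_\delta\lesssim\theta D$.

First take $g(t)=\sin(t/\ell)$. Here $R\lesssim\theta^r$, so Lemma 2.3 and (2.11) give $\|(z-g)^{(r-1)}\|_\delta\lesssim\theta D$. For small $\theta$, (2.1) gives $\|g^{(r-1)}\|_\delta\gtrsim D$. By (2.7), $\|\xi\|_\delta\gtrsim D$, and so $\|d-\xi\|_\delta\gtrsim D$. Since $|e_i|\lesssim\delta/\ell$, we obtain $\|G\|\gtrsim n\ell^{2-r}$. Fixing $\theta$ completes the case $r=p$.

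Now suppose that $h_0(1),\dots,h_r(1)$ are independent. Take $g(t)=\chi((t-1)/\ell)$, where $\chi$ is smooth, is supported in $(-1,1)$, and has $\chi^{(r-1)}(0)=1$. Then $R\lesssim\theta^r\ell^{1/2}$, and so $\|z-g\|_{C^{r-1}}\lesssim\theta^{1/2}D$. For small $\theta$ this gives

$$\begin{gathered}\|z\|_{C^{r-1}}\asymp|z^{(r-1)}(1)|\asymp D,\\ |z^{(r-1)}(0)|+\|z^{(r-1)}\|_0+\|z^{(r-1)}\|_\delta\lesssim\theta^{1/2}D.\end{gathered} \tag{4.8}$$

We show that this boundary layer forces a response of size $D$ away from the boundary. Let $\eta$ solve

$$\eta'=(M-Bvh_r^T)\eta,\qquad h_j(1)^T\eta(1)=0\quad(j<r),\qquad h_r(1)^T\eta(1)=|\beta(1)|^2. \tag{4.9}$$

This trajectory is independent of $\delta$ and $\lambda$, and has zero signal by (2.7). Its control is $-\rho\beta$, where $\rho=h_r^T\eta/|\beta|^2$ and $\rho(1)=1$. The relation $E(\xi,\eta)=0$ reads

$$\lambda\,\xi(0)^T\Gamma^{-1}\eta(0)=\int_0^1\rho\,(z^{(r)}-h_r^T\xi)\,dt.$$

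Integrate by parts, and write $\xi=Bvz^{(r-1)}+\zeta$ as in Lemma 2.2. By (4.8),

$$D\lesssim|z^{(r-1)}(1)|\lesssim\theta^{1/2}D+\|\zeta\|_\infty.$$

So $\|\zeta\|_\infty\gtrsim D$ for small $\theta$. Since $\|\zeta\|_1\lesssim D$, (2.2) gives $\|\zeta\|_0\gtrsim D$, and then (2.1) gives $\|\zeta\|_\delta\gtrsim D$. Using (4.8) again, $\|d-\xi\|_\delta\gtrsim D$.

Only $O(\ell/\delta)$ blocks of $e$ are nonzero, and each is $O(\delta/\ell)$. Thus $\|e\|_\delta\lesssim\delta\ell^{-1/2}$ and $\|G\|\gtrsim n\ell^{3/2-r}$. Fixing $\theta$ completes the proof. ∎

**THEOREM 4.2.** *Assume (1.1)–(1.3), and let the model have index $r$. Put*

$$b=\max\{\delta,(1+\lambda/\delta)^{-1/(2r)}\},\qquad \alpha=\Big(\frac{\lambda+\delta}{1+\lambda}\Big)^{1/2}.$$

*Then, uniformly in $\lambda>0$,*

$$\kappa_0\asymp_P\delta^{-1}b,$$

*and the following hold.*

*(i) If $r=p$, then*

$$\kappa\asymp_P\delta^{-1}b^{2-p}.$$

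*(ii) If $r<p$, the model is observable, and $h_0(1),\dots,h_r(1)$ are linearly independent, then*

$$\kappa\asymp_P\delta^{-1}\big(1+b^{3/2-r}+\alpha b^{1/2-r}\big).$$

*(iii) If the model is not observable, then*

$$\kappa\asymp_P\delta^{-1}\alpha^{-1}b^{1/2-r}.$$

*Every model with constant $M$ and $h^Te^{tM}B\not\equiv0$ has an index and falls under one of these cases.*

PROOF. We have $\delta\le\alpha^2\le1$ and $\Lambda\asymp\alpha^2\nu^2n$. Lemma 4.1 gives $\omega\asymp n^{1/2}\Lambda^{-1/2}b^{1/2-r}$. Hence

$$\frac{\|\Sigma\|\omega}{\nu}\asymp\frac{\|\Sigma\|}{\Lambda}\,n\alpha b^{1/2-r},\qquad \|\Sigma\|^{1/2}\omega\asymp\Big(\frac{\|\Sigma\|}{\Lambda}\Big)^{1/2}n^{1/2}b^{1/2-r}. \tag{4.10}$$

If $\lambda<\delta$, then $b\asymp1$, and the orders claimed for $\kappa_0$ and in (i) and (ii) all reduce to $n$. Theorem 4.1 gives the upper bounds. The lower bounds follow from Lemma 3.1 and $\|G\|\gtrsim\|HG\|\asymp n$. We may thus assume $\lambda\ge\delta$, except in (iii).

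For $\kappa_0$, Lemmas 4.1 and 4.2 give

$$\omega\lesssim(nb)^{1/2},\qquad \|X\|/\nu\lesssim b^{1/2}\Lambda^{1/2}/\nu\lesssim\alpha(nb)^{1/2}. \tag{4.11}$$

Both sides of (3.9) are therefore of order $nb$.

(i) By (2.8) and (2.5), every trajectory has $N(z)^2\lesssim\tau\Phi(\xi,0)$. Now (4.6), (2.11) and (3.5) give

$$\|\Sigma\|\lesssim\tau b^{2-2p}=\Lambda b^2.$$

The two terms in (4.10) are thus $O(n\alpha b^{5/2-p})$ and $O(n^{1/2}b^{3/2-p})$. Both are $O(nb^{2-p})$. Apply (3.8) and Lemma 4.2.

(ii) The trajectory (4.9) has $\|\eta\|_\delta\asymp1$ and $\Phi(\eta,0)\lesssim\Lambda^{-1}$. By (3.5) and (4.3), $\|\Sigma\|\asymp\Lambda$. The first term in (4.10) is of order $n\alpha b^{1/2-r}$, and it dominates the second because $\alpha^2\ge\delta$. Apply (3.8) and Lemma 4.2.

(iii) For a unit vector $a\in\mathcal N$, the trajectory $\eta=T(\cdot,0)a$ has $\|\eta\|_\delta\asymp1$ and $\Phi(\eta,0)\lesssim\delta/\nu^2$. By (3.5) and (4.2), $\|\Sigma\|\asymp\nu^2n\asymp\Lambda/\alpha^2$. The first term in (4.10) is of order $n\alpha^{-1}b^{1/2-r}$ and dominates the second. It also dominates $\|G\|$, by Lemma 4.2 if $\lambda\ge\delta$ and by (4.1) if $\lambda<\delta$. Apply (3.8).

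For constant $M$ we have $h_j=(M^T)^jh$. Observability then means that $h_0,\dots,h_{p-1}$ are independent, which proves the last assertion. ∎

REMARK 4.2. Let $\lambda=\delta^\phi$ with $0<\phi<1$. Case (i) reads

$$\kappa\asymp_P\delta^{-1}(\lambda/\delta)^{1/2-1/p}.$$

Letting $p$ increase shows that the bound $\lambda^{1/2}\delta^{-3/2}$ of Theorem 4.1 cannot be improved by a power of $\delta$ that is independent of $p$.

Definition (1.6) allows dense perturbations. The next result shows that, in the range of $\lambda$ considered in [10], they are not the cause of the orders found for $\kappa_0$ and in case (i).

**THEOREM 4.3.** *Under the assumptions of Theorem 4.2, let $\delta\le\lambda\to0$. The order of $\kappa_0$, and the order of $\kappa$ when $r=p$, are unchanged if (1.6) is restricted to perturbations of the blocks $T_i$ of $C$ with $\|\Delta T_i\|\le\epsilon$.*

PROOF. Such perturbations have $\|\Delta C\|\le\epsilon\|C\|$, so only the lower bounds need proof. Let $Y=H$, or let $Y=I$ and $r=p$. Since $b/\delta\to\infty$, the sinusoidal and linear test vectors in Lemmas 4.1 and 4.2 supply, after scaling, a vector $e$ with

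$$e_1=0,\qquad \max_i|e_i|\le1,\qquad \|YG(e;0)\|_\delta\gtrsim\|YG\|.$$

With $q$ as in Lemma 3.1, the variable $Z=\delta q^Ty$ has bounded variance, and

$$\operatorname{cov}(\hat x_i,Z)=\operatorname{cov}(x(t_i),Z)=T(t_i,0)\Gamma k+O(\lambda),\qquad k=\delta\sum_jq_jT(t_j,0)^Th.$$

Here $h^Tk=\|q\|_\delta^2\gtrsim1$. So each normal vector $\hat x_i$ has variance $\gtrsim1$ in some direction, and $|\hat x_i|<\theta$ has probability $O(\theta)$. By Markov's inequality, with probability $1-O(\theta^{1/2})$ this occurs for at most $\theta^{1/2}n$ indices.

Perturb in the direction

$$\Delta T_i=\theta\,e_i\hat x_{i-1}^T/|\hat x_{i-1}|^2\quad\text{if }|\hat x_{i-1}|\ge\theta,$$

with $\Delta T_i=0$ otherwise. Then $\|\Delta T_i\|\le1$ and $-\Delta C\hat x=\theta(\tilde e;0)$, where $\|e-\tilde e\|_\delta\lesssim\theta^{1/4}$ on the event just described. For small $\theta$ it follows that

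$$\|YG\,\Delta C\,\hat x\|\gtrsim\theta\|YG\|\sqrt n.$$

The other term of (3.6) contributes $\lesssim_P\|Y\Sigma\|\omega\sqrt n$. By (4.11) and the proof of case (i), this is $\lesssim_P\alpha\|YG\|\sqrt n$. Since $\alpha\to0$ and $\|Y\hat x\|\asymp_P\sqrt n$, the result follows. ∎

## 5. Examples

Let $M$ have ones on its superdiagonal and zeros elsewhere, and let $h=(1,0,\dots,0)^T$. Let $V$ be diagonal, with $r-1$ zeros followed by ones. These are the models tested in [10]. They are observable and have index $r$. The choice $r=p$ corresponds to polynomial splines of degree $2p-1$ with maximal smoothness.

Table 1 lists the exponents $a$ for which the condition numbers are of exact order $\delta^{-a}$. The entries come from Theorem 4.2 and are not experimental. For comparison, the expression (1.5) has exponent $9/4$ when $\lambda=\delta^{1/2}$, and $5/2$ when $\lambda=1$.

**TABLE 1.** Exact exponents of the condition numbers

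| Model | $\kappa$, $\lambda=\delta^{1/2}$ | $\kappa_0$, $\lambda=\delta^{1/2}$ | $\kappa$, $\lambda=1$ | $\kappa_0$, $\lambda=1$ |
|---|---|---|---|---|
| $r=p=2$ | 1 | 7/8 | 1 | 3/4 |
| $r=p=3$ | 13/12 | 11/12 | 7/6 | 5/6 |
| $r=p=4$ | 9/8 | 15/16 | 5/4 | 7/8 |
| $r=1<p$ | 1 | 3/4 | 5/4 | 1/2 |
| $r=2<p$ | 17/16 | 7/8 | 11/8 | 3/4 |
| $r=3<p$ | 9/8 | 11/12 | 17/12 | 5/6 |

For the cubic model, $\kappa$ has order $\delta^{-1}$ for every $\lambda$. Relaxing the continuity requirements never increases the order of $\kappa_0$, but it can increase that of $\kappa$. The reason is that, when $r<p$, there are trajectories with zero signal, and these are held in place only by the penalty $E$. Osborne and Prvan also saw no gain in accuracy from relaxed continuity when using Paige's approach, although their experiments used a recursive implementation that is not analysed here.

These results concern the formulation (1.4) and are not tied to a particular program. Any method that solves it with normwise relative backward error $\epsilon$ has, to first order, relative error at most $\kappa\epsilon$ in the state and $\kappa_0\epsilon$ in the fitted signal.
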